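# Universality of the Piecewise Linear Optimization Knapsack Polytope: Three Variables and Equally Spaced Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The facet conditions of Zhao and de Farias for the separable piecewise linear optimization knapsack polytope compare sums of breakpoints with the right-hand side. We ask whether these comparisons determine the face lattice. They do for two variables, and for one segment per variable. In general they do not for three variables, or for two segments.

Fix a knapsack inequality in at least three variables, with nonzero rational coefficients, rational bounds, and right-hand side $b_0$, whose hyperplane meets the interior of the box. Divide every range into $T$ equal segments. We show that each polytope with coordinates in $\mathbb Q(b_0)$ occurs as an interval of the face lattice once $T$ is large. If $b_0$ is algebraic and irrational, then for large $T$ the knapsack polytope is not combinatorially equivalent to any rational polytope. For $x_1+x_2+x_3\le T+\theta$ with breakpoints $0,\dots,T$, the comparisons are the same for all $\theta\in(0,1)$, yet the longest interval on which the labeled face lattice is constant has length $2^{-\Theta(T)}$.

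**Keywords:** piecewise linear optimization, knapsack polytope, special ordered set, face lattice, universality, nonrational polytope

## 1 Introduction

Separable piecewise linear optimization maximizes a sum of univariate piecewise linear functions subject to linear inequalities and bounds. The usual model writes each of the $n$ variables as a convex combination of its $T+1$ breakpoints. The weights must form a *special ordered set of type 2* (SOS2) [2], meaning that their support is one breakpoint or two consecutive ones. Keeping a single inequality and taking the convex hull of the feasible weights gives the *PLO knapsack polytope* $P$.

Keha, de Farias, and Nemhauser [12] and Zhao and de Farias [16] derived cutting planes from $P$. The facet conditions in [16] all test whether certain sums of breakpoints, one for each variable, lie below, at, or above the right-hand side. We call the outcome of all such tests the *pattern* of the knapsack. For a 0-1 knapsack, the pattern determines the polytope. For $P$, it determines which vertices exist, but the fractional vertices move with the data.

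*Does the pattern determine the face lattice of $P$?* If it did, tests of this kind would decide which sets of vertices span facets, and integer data of polynomial size would exhibit every possible face lattice. We prove the following.

- The answer is yes when $n\le2$ or $T=1$ (Theorem 1).
- The answer is no for $n=3$ with $T$ large, and for $T=2$ with $n$ large. In both cases, some face lattices require rational data of $2^{\Omega(nT)}$ bits (Corollary 1).
- No special choice of breakpoints is needed. Take any inequality with $n\ge3$, nonzero rational coefficients, rational bounds, and right-hand side $b_0$, whose hyperplane meets the interior of the box. Under uniform refinement, the polytopes that occur as intervals of the face lattice are exactly those realizable over $\mathbb Q(b_0)$. If $b_0$ is algebraic and $T$ is large, every field over which the face lattice can be realized contains $b_0$ (Theorem 4).
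- For $x_1+x_2+x_3\le T+\theta$ with breakpoints $0,\dots,T$ and $0<\theta<1$, the labeled face lattice determines $\Omega(T)$ binary digits of $\theta$. Any inequality description that is polynomial in $\theta$ on an open interval has degree $\Omega(T)$ (Corollary 2). The inequalities of [16] have degree at most one after denominators are cleared.

Section 2 reviews earlier results and fixes notation. Section 3 proves the positive result. Section 4 builds faces that record an arbitrary linear subspace, and Section 5 finds such faces in the uniform grid. Section 6 treats semi-continuous variables, and Section 7 lists open questions.

## 2 Previous Work, Assumptions, and Notation

Let $N=\{1,\dots,n\}$, and consider

$$\sum_{j\in N}\alpha_jx_j\le b,\qquad 0\le x_j\le u_j, \tag{1}$$

with $\alpha_j\ne0$ and $u_j>0$. Replacing $x_j$ by $u_j-x_j$ only reverses the order of its weights. We may therefore assume that every $\alpha_j$ is positive. We also assume $b>0$, since otherwise there is at most one feasible point.

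Put $y_j=\alpha_jx_j$, and let $0=a_j^0<\dots<a_j^T$ be the breakpoints of $y_j$. The intervals $[a_j^{k-1},a_j^k]$ are its *segments*. Each value of $y_j$ has unique SOS2 weights $\lambda_j^0,\dots,\lambda_j^T$. We collect those with $k\ge1$ in $\lambda(y)\in\mathbb R^{nT}$, so that

$$P=\operatorname{conv}\Big\{\lambda(y):\ \sum_{j\in N}y_j\le b,\ \ 0\le y_j\le a_j^T\Big\}.$$

The affine functions of $\lambda(y)$ are exactly the sums $\sum_jf_j(y_j)$, where $f_j$ linearly interpolates arbitrary values at the breakpoints.

A *piece* is a breakpoint or a segment. A union $Y_j$ of pieces is *separated* if between any two of its pieces there is a breakpoint outside $Y_j$. Part (a) below restates the vertex description in [16, Lemma 1]. Part (b) is the artificial breakpoint device of [16, Section 5].

**Lemma 1** *(a) The vertices of $P$ are the points $\lambda(y)$ such that either $y$ is feasible and all its coordinates are breakpoints, or $\sum_jy_j=b$ and exactly one coordinate is not a breakpoint.*

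*(b) If $Y_1,\dots,Y_n$ are separated, then*

$$F_0=\operatorname{conv}\Big\{\lambda(y):\ \sum_{j\in N}y_j=b,\ \ y_j\in Y_j\ \forall j\in N\Big\}$$

*is a face of $P$. Its affine functions are the sums $\sum_jf_j(y_j)$, where $f_j$ is an arbitrary affine function on each piece of $Y_j$.*

**Proof** The map $\lambda$ is affine on each cell of the grid, so $P$ is the convex hull of the points in (a). Each of them is a vertex of the LP relaxation, and hence of $P$. For (b), impose (1) at equality and fix at zero the weight of every breakpoint outside $Y_j$. □

The *label* of a vertex records, for each $j$, the breakpoint or open segment containing $y_j$.

**Definition 1** *The pattern of a knapsack is the list of signs of $\sum_ja_j^{k_j}-b$ over all $k\in\{0,\dots,T\}^n$. By Lemma 1, it determines the set of labels. Two knapsacks with the same pattern have the same faces if the same sets of labels are vertex sets of faces.* □

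Every pattern is attained by integer data of size polynomial in $nT$, for example by the rounding theorem of Frank and Tardos [9].

Several polytopes from optimization are known to be universal. Every 0-1 polytope is affinely equivalent to a face of an asymmetric traveling salesman polytope [5], and every rational polytope is a three-way transportation polytope [7]. Qu and Lee [14] study an arithmetic form of universality for disjunctions of three simplices.

Polytopes with no rational realization were discovered by Perles [11, Section 5.5]. The theory was extended by Lawrence (see [4, 17]), Mnëv [13], and Adiprasito and Padrol [1], whose polytopes are constructed for the purpose. Ziegler [17] raises the possibility that nonrational polytopes also occur "in nature", and Theorem 4 gives examples from a standard optimization model. We know of no earlier universality result for $P$.

Throughout, fields are subfields of $\mathbb R$. A polytope or subspace is *over* a field if its vertices, or the vectors of some basis, have coordinates in that field. The empty set and the whole polytope count as faces. A *coface* is the set of vertices outside a face. Equivalently, it is the support, on the vertices, of a nonnegative affine function.

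For a subspace $L\subseteq\mathbb R^m$, we write $\operatorname{sign}(L)$ for the set of sign vectors of its elements. For $I\subseteq\{1,\dots,m\}$, we write $L[I]\subseteq\mathbb R^I$ for the vectors of $L$ that vanish outside $I$.

## 3 Two Variables or One Segment

**Theorem 1** *If $n\le2$ or $T=1$, knapsacks with the same pattern have the same faces.*

**Proof** If $T=1$, then $P$ equals its LP relaxation, and the pattern tells which constraints are tight at each vertex. If $n=1$, then $P$ is a simplex. Let $n=2$. The data with a given pattern form a convex set, so it suffices to show that the faces are locally constant on that set.

We first show that each face survives a small change of the data. Let $f_1(y_1)+f_2(y_2)\ge0$ define the face. Put $f=f_1$ and $g(z)=-f_2(b-z)$. These functions have breakpoint sets $A=\{a_1^k\}$ and $B=\{b-a_2^k\}$. On their domains, validity reads

$$f(x)\ge g(z)\quad\text{whenever }x\le z. \tag{2}$$

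Regard $f(x)$, $x\in A$, and $g(z)$, $z\in B$, as unknowns, each having a position and a current value. Each vertex of the face gives an equation of one of two kinds.

- The first kind is $f(x)=g(z)$, with $x\in A$, $z\in B$, and $x\le z$.
- The second kind is $f(x)=g(x)$, where $x$ is a breakpoint of one function and is interior to a segment $[x^-,x^+]$ of the other. It involves three unknowns, at positions $x^-$, $x$, and $x^+$.

Call an equation of the second kind *flat* if its three current values are equal. Otherwise the three values are distinct, and we call the equation and its point $x$ *sloped*.

Replace each flat equation by the stronger requirement that its three unknowns be equal. These requirements and the equations of the first kind partition the unknowns into *classes* that must be equal. Let $W$ be the space of vectors that are constant on each class. It contains the current solution and does not vary with the data. We claim that the sloped equations are linearly independent on $W$.

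Let $x$ be a sloped point. If $f(x_1)=g(z_1)$ with $x_1\le x\le z_1$, then (2) gives $f(x_1)\ge g(x)=f(x)\ge g(z_1)$, so the common value is $f(x)$. A flat equation whose segment contains $x$ also has value $f(x)$. Therefore

$$\text{a class with value different from }f(x)\text{ lies strictly on one side of }x. \tag{3}$$

Order the sloped points from left to right. To prove the claim, we find for each sloped point $x$ a class that meets its equation and no earlier sloped equation. The class then meets this equation in exactly one unknown, so the system is triangular. Assume $x\in B$. The other case follows by exchanging the roles of $(f,A)$ and $(g,B)$.

Suppose that $(x^-,x)$ contains no sloped point. Since $x^-\in A$ and $x\in B$, the earlier equations involve only positions at most $x$. By (3), the class of $f(x^+)$ lies strictly to the right of $x$, and we choose it.

Otherwise, let $x'\in(x^-,x)$ be the preceding sloped point. It belongs to $B$. Every unknown of an earlier equation either has position at most $x'$ or is $f(x^+)$. The class of $g(x)$ has a value different from both $f(x')$ and $f(x^+)$. By (3) at $x'$, it contains none of these unknowns. This proves the claim.

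A homogeneous system of full row rank has a nearby solution after a small change of its coefficients. The strict inequalities at the other vertices persist, so the face survives.

Thus every face of $P$ is, by labels, a face of each sufficiently close polytope $P'$ with the same pattern. Both polytopes have dimension $|\{(j,k):1\le k\le T,\ a_j^{k-1}<b\}|$. Hence every maximal chain of faces of $P$ is a maximal chain of $P'$. In any polytope, each nonempty proper face of a maximal chain can be exchanged in exactly one way, and these exchanges connect all maximal chains. So $P'$ has no other maximal chains, and no other faces. □

## 4 Faces That Encode a Subspace

**Definition 2** *A polytope $F$ encodes a subspace $L\subseteq\mathbb R^m$ if its vertices are partitioned into nonempty sets $V_r^+,V_r^-$, $r=1,\dots,m$, with the following property. A function $s$ on the vertices extends to an affine function if and only if $\sigma(s)\in L$, where*

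$$\sigma_r(s)=\sum_{v\in V_r^+}s(v)-\sum_{v\in V_r^-}s(v).$$ □

When the sets are singletons, this is Lawrence's construction [4, 17]. The next lemma adapts its standard properties. Fix one vertex $v_r^\pm$ in each $V_r^\pm$.

**Lemma 2** *Let $F$ encode $L$.*

*(a) A sign vector $\varepsilon$ lies in $\operatorname{sign}(L)$ if and only if $\{v_r^{\varepsilon_r}:\varepsilon_r\ne0\}$ is a coface.*

*(b) If $L[I]$ is the space of affine functions on the vertices of a polytope $Q$, then the face lattice of $Q$ is isomorphic to an interval in that of $F$.*

*(c) If a polytope $F'$ over a field $\mathbb F$ is combinatorially equivalent to $F$, then some subspace $L'$ over $\mathbb F$ has $\operatorname{sign}(L')=\operatorname{sign}(L)$. For $\mathbb F=\mathbb Q$, a basis of $L'$ is computable in polynomial time from the vertices of $F'$, matched with those of $F$.*

**Proof** The map $\sigma$ is a bijection from the nonnegative functions with the support in (a) to the vectors with sign $\varepsilon$. This gives (a). It follows that the cofaces contained in $\{v_r^+:r\in I\}$ correspond to the cofaces of $Q$. The corresponding faces of $F$ are those containing all the other vertices, and they form an interval. This gives (b).

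For (c), consider the affine functions on $F'$ that vanish at all vertices other than the $v_r^\pm$. Their values at the $v_r^\pm$ form a subspace $W\subseteq\mathbb R^m\times\mathbb R^m$ over $\mathbb F$. Each pair $\{v_r^+,v_r^-\}$ is a coface of $F$, and so of $F'$. After scaling coordinates by positive elements of $\mathbb F$, we may therefore assume that $W$ contains $(e_r,e_r)$ for every unit vector $e_r$.

Then $W=\{(z,z'):z-z'\in L'\}$ for a subspace $L'$ over $\mathbb F$. The argument for (a) applies to $F'$ and $L'$, so $\operatorname{sign}(L')=\operatorname{sign}(L)$. The construction uses only linear algebra and linear programming. □

We obtain encodings from cycles. Let $C_1,\dots,C_m$ be directed simple cycles of length at least three on a common set of nodes. Give each edge $pq$ of $C_r$ a weight $t(r,pq)$, where $pq$ denotes an unordered pair. An *incidence* is a triple $(r,p,q)$ such that $p$ and $q$ are adjacent in $C_r$. Each edge thus gives two incidences.

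**Lemma 3** *Suppose that the vertices of $F$ are indexed by the incidences, and that its affine functions are exactly*

$$s(r,p,q)=\varphi(r,p)+\psi(r,pq)+\gamma_q+\beta_q\,t(r,pq), \tag{4}$$

*with $\varphi,\psi,\gamma,\beta$ arbitrary. Then $F$ encodes the space of all vectors*

$$\Big(\sum_{(p,q)\text{ arc of }C_r}t(r,pq)(\beta_q-\beta_p)\Big)_{r=1}^m. \tag{5}$$

*Moreover, every function with $\sigma(s)=0$ has the form $\varphi+\psi$.*

**Proof** Put $(r,p,q)$ in $V_r^+$ if $(p,q)$ is an arc of $C_r$, and in $V_r^-$ otherwise. Subdivide every edge of $C_r$, and identify $(r,p,q)$ with the half-edge from $p$ to the midpoint of $pq$. This gives an even cycle whose edges alternate between $V_r^+$ and $V_r^-$.

A function on the edges of an even cycle is a sum of values at their endpoints exactly when its alternating sum vanishes. So the functions $\varphi+\psi$ form the kernel of $\sigma$. In $\sigma_r(s)$, the terms $\gamma_q$ cancel around the cycle, and (5) remains. □

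Let $M$ be a matrix with $m$ rows and $d\ge2$ columns. For each row $r$, choose a set $J_r$ of at least two columns that contains its support. We define the *cycles of $M$* on the nodes $1,\dots,2d$.

The cycle $C_r$ visits the pairs $\{2i-1,2i\}$, $i\in J_r$, one after another. It crosses pair $i$ from $2i-1$ to $2i$ if $M_{ri}\ge0$, and in the opposite direction otherwise. That edge has weight $|M_{ri}|$, and the edges between pairs have weight $0$. Coordinate $r$ of (5) is then $\sum_iM_{ri}(\beta_{2i}-\beta_{2i-1})$. Hence the encoded space is the column space of $M$.

**Theorem 2** *Let $M$ be a real matrix with $\nu$ nonzero entries, at least two columns, and no zero row or column. Its column space is encoded by a face of a PLO knapsack polytope*

*(a) with $n=3$ and $T=O(\nu)$, and also*

*(b) with $T=2$ and $n=O(\nu)$.*

*In both cases the data lie in the field generated by the entries of $M$.* □

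A single triangle already shows the mechanism.

**Example 1** Let $n=3$, $T=7$, $b=20$, and $t_1,t_2,t_3\in(0,1)$. Give $y_1$ and $y_2$ the breakpoints $0,1,2,4,5,6,12,13$. Give $y_3$ the breakpoints
$$0,\ 1,\ 4-t_3,\ 5,\ 8-t_2,\ 9,\ 16-t_1,\ 17.$$
The pattern does not depend on $t$. Take

$$Y_1=[0,1]\cup[4,5]\cup[12,13],\quad Y_2=\{0,4,12\},\quad Y_3=\{4-t_3,\,8-t_2,\,16-t_1\}.$$

The face $F_0$ has six vertices, with $(y_1,y_2)$ equal to

$$(t_1,4),\ (4+t_1,0),\ (t_2,12),\ (12+t_2,0),\ (4+t_3,12),\ (12+t_3,4).$$

Expression (5) is $t_1(\beta_2-\beta_1)+t_3(\beta_3-\beta_2)+t_2(\beta_1-\beta_3)$. So $F_0$ has dimension 4 if $t_1=t_2=t_3$, and is a 5-simplex otherwise. □

**Proof of Theorem 2** Append the column $-M\mathbf 1$, and scale the matrix so that its entries lie in $[-1,1]$. The column space is unchanged, and now $M\mathbf 1=0$. Choose the sets $J_r$ minimal, so that the cycles have total length $O(\nu)$. Put $\ell_p=4d\cdot3^p$ and $\delta_r=4d\cdot3^{2d+r}$. By uniqueness of base-3 expansions,

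$$\ell_p+\ell_q+\delta_r=\ell_{p'}+\ell_{q'}+\delta_{r'} \tag{6}$$

holds only if $r=r'$ and $\{p,q\}=\{p',q'\}$. When (6) fails, its two sides differ by at least $4d$.

(a) Let $b$ be a large integer, and put

$$\begin{aligned}Y_1&=\textstyle\bigcup_q[\ell_q,\ell_q+1],\\ Y_2&=\{\ell_p+\delta_r:\ p\text{ a node of }C_r\},\\ Y_3&=\{b-\ell_p-\ell_q-\delta_r-t(r,pq):\ pq\text{ an edge of }C_r\}.\end{aligned}$$

Take as breakpoints $0$ and the endpoints of the pieces. Add rational breakpoints outside the pieces to separate them and to equalize the three counts.

The equation $\sum_jy_j=b$ forces (6). Its solutions therefore correspond to the incidences $(r,p,q)$, with $y_1=\ell_q+t(r,pq)$. By Lemma 1 they are the vertices of $F_0$, and the affine functions are (4). Lemma 3 applies.

(b) An *item* of weight $a$ is a variable with breakpoints $0,a/2,a$ and $Y_j=\{0,a\}$. Let $K$ be a large integer and $b=22K$. Introduce three groups of items:

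- one of weight $6K+\ell_q-(q-1)$ for each node $q$;
- one of weight $7K+\ell_p+\delta_r$ for each node $p$ of each $C_r$;
- one of weight $9K-\ell_p-\ell_q-\delta_r-t(r,pq)$ for each edge $pq$ of each $C_r$.

Add variables $z_1,\dots,z_{2d}$ with breakpoints $0,1,2$, restricted to the piece $[0,1]$.

The only nonnegative integer solution of $6n_1+7n_2+9n_3=22$ is $(1,1,1)$. So for large $K$, equality in the knapsack selects one item from each group, and then forces (6). The points generating $F_0$ thus consist of an incidence $(r,p,q)$ and a vector $z\in[0,1]^{2d}$ with $\sum_iz_i=q-1+t$, where $t=t(r,pq)$. They satisfy

$$\sum_i i\,z_i\ \ge\ \binom q2+q\,t, \tag{7}$$

with equality exactly when $z=(1,\dots,1,t,0,\dots,0)$, with $t$ in position $q$.

The right side of (7) has the form (4) with $\beta_q=q$, so its image under $\sigma$ is $M\mathbf 1=0$. By the kernel computation in Lemma 3, it equals some $\varphi+\psi$, which is an affine function of the items. Hence (7) defines a face $F$ of $F_0$ with one vertex for each incidence.

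On $F$ we have $\sum_i\beta_iz_i=\sum_{i<q}\beta_i+\beta_qt$. The items contribute arbitrary terms $\gamma$, $\varphi$, and $\psi$. So the affine functions of $F$ are again (4). □

To recover numbers from sign vectors, we use a form of von Staudt's classical constructions (see [1, 17]). Let $\Sigma$ be a finite set of positive reals containing $1$. Let $\Pi$ be a set of pairs from $\Sigma$ whose sums lie in $\Sigma$. Let $L_\Sigma$ be the space of value vectors of the following linear forms on $\mathbb R^3$:

$$X,\ Y,\ Z;\qquad X-cY,\ \ Y-cZ,\ \ X-cZ\quad(c\in\Sigma);\qquad X-cY-c'Z\quad((c,c')\in\Pi).$$

**Lemma 4** *Let $L'$ be a subspace over $\mathbb F$ with $\operatorname{sign}(L')=\operatorname{sign}(L_\Sigma)$. Then there is a positive map $\chi:\Sigma\to\mathbb F$ with $\chi(1)=1$ such that $\chi(cc')=\chi(c)\chi(c')$ whenever $c,c',cc'\in\Sigma$, and $\chi(c+c')=\chi(c)+\chi(c')$ whenever $(c,c')\in\Pi$. For $\mathbb F=\mathbb Q$, it is computable in polynomial time from a basis of $L'$.*

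**Proof** The sign vectors of a subspace determine those of its orthogonal complement [6]. So the coordinate forms of $L'$ have the same signed linear dependencies as the forms above.

Use the first three as coordinates $X,Y,Z$. Up to positive factors, the forms of the second group become $X-\chi_1(c)Y$, $Y-\chi_2(c)Z$, and $X-\chi_3(c)Z$, with positive $\chi_i(c)\in\mathbb F$. Scale $Y$ and $Z$ so that $\chi_1(1)=\chi_2(1)=1$.

The dependence of $X-cY$, $Y-c'Z$, and $X-cc'Z$ gives $\chi_3(cc')=\chi_1(c)\chi_2(c')$. Taking $c=1$ or $c'=1$ shows that the three maps coincide. Their common value $\chi$ is multiplicative.

The form $X-cY-c'Z$ lies in the span of $X-cY$ and $Z$, and in the span of $X-c'Z$ and $Y$. Its counterpart is therefore a nonzero multiple of $X-\chi(c)Y-\chi(c')Z$. Its dependence on $Y-Z$ and $X-\chi(c+c')Z$ gives additivity. □

We now apply repeated squaring, as Goodman, Pollack, and Sturmfels [10] did for order types.

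**Corollary 1** *Both for $n=3$ and for $T=2$, there are rational knapsacks with $nT$ arbitrarily large such that every rational knapsack with a combinatorially equivalent polytope has encoding length $2^{\Omega(nT)}$.*

**Proof** Take $\Sigma=\{1\}\cup\{2^{2^i}:0\le i\le k\}$ and $\Pi=\{(1,1)\}$. Theorem 2 encodes $L_\Sigma$ with $nT=O(k)$, in a face with $O(k)$ vertices. Given the data of an equivalent knapsack and the labels of the matching vertices, Lemmas 2(c) and 4 compute $\chi$ in polynomial time. But $\chi$ must be the identity, so one of its values has more than $2^k$ bits. □

## 5 Equally Spaced Breakpoints

In Theorem 2 the breakpoints carry the entries of $M$. We now fix the breakpoints in advance. Let $h_1=1$, let $h_2,\dots,h_n\ge1$ be rational, and assume $n\ge3$ and $a_j^k=kh_j$. Put

$$H=\sum_jh_j,\qquad\theta=b-\lfloor b\rfloor,\qquad\Delta=\min\{b,\ HT-b\}.$$

A matrix has *width at most $w$* if the sets $J_r$ can be chosen so that each lies within $w$ consecutive columns and each column lies in at most $w$ of them. Every $m\times d$ matrix with $d\ge2$ has width at most $\max\{m,d\}$.

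**Theorem 3** *There is a constant $\Gamma$, depending only on $h$, with the following property. Let $M$ have $d\ge2$ columns, width at most $w$, and entries in $\{0,\pm1,\pm\theta\}$. If $\Delta\ge\Gamma w^4d$, then a face of $P$ encodes the column space of $M$.*

*If $\lfloor b\rfloor$ is fixed and $\theta$ varies in $(0,1)$, both in $b$ and in $M$, then the labels in each set $V_r^\pm$ stay the same.* □

**Example 2** The matrix

$$M=\begin{pmatrix}\theta&-1&0\\0&\theta&-1\\1&-1&-1\end{pmatrix}$$

has determinant $1-\theta-\theta^2$, and its cycles have lengths 4, 4, and 6. For large $\Delta$ we obtain a face with 28 vertices. It is a simplex for every $\theta\in(0,1)$ except $(\sqrt5-1)/2$, where its dimension drops to 26. □

The proof must fit the cycles into a range linear in $d$. We use squares modulo an integer, as in the Sidon sets of Erdős and Turán [8], and strict convexity, as in Behrend's construction [3]. Equation (6) may then have unwanted solutions, which we remove with a valid inequality.

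**Proof of Theorem 3** Fix an integer $D$ such that every $D/h_j$ is an integer at least 4, and let $\mu=2w^2$. Each $J_r$ meets fewer than $w^2$ of the other sets. So we can choose $\kappa_r\in\{0,\dots,w^2-1\}$ such that cycles with a common node receive different values. Put

$$\ell_p=D\big(2\mu^2p+\mu\,(p^2\bmod\mu)\big),\qquad\delta_r=D\kappa_r.$$

*Claim.* Let $p$ be a node of $C_r$, let $q$ be any node, and let $p'q'$ be an edge of $C_{r'}$. If (6) holds, then
$$E=p^2+q^2-p'^2-q'^2\ge0,$$
with equality exactly when $r=r'$ and $\{p,q\}=\{p',q'\}$.

To prove the claim, divide (6) by $D$ and compare the terms of each order. This gives $p+q=p'+q'$, $E\equiv0\pmod\mu$, and $\kappa_r=\kappa_{r'}$. Since $|p'-q'|<2w$,

$$E=\tfrac12\big((p-q)^2-(p'-q')^2\big)>-\mu.$$

Hence $E\ge0$. If $E=0$, the two pairs coincide. Then $C_r$ and $C_{r'}$ share the node $p$, so $\kappa_r=\kappa_{r'}$ gives $r=r'$. The claim follows.

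Applying the claim in both directions shows that the numbers $\ell_p+\ell_q+\delta_r$, over all edges of all cycles, are distinct. The numbers $\ell_p+\delta_r$ with $p$ in $C_r$ are also distinct, because each determines $p$ and $\kappa_r$.

*The pieces.* For $j\ge2$, let $g_j$ be $h_jb/H$ rounded down to a multiple of $D$. Let $g_1=\lfloor b\rfloor-\sum_{j\ge2}g_j$. Each $g_j$ is a multiple of $h_j$ and lies at distance at least $\Delta/H-nD$ from both ends of $[0,Th_j]$.

Every edge weight $t$ belongs to $\{0,\theta,1\}$. Define

$$Z(t)=\begin{cases}\{0\}&\text{if }t=\theta,\\ [0,h_3]&\text{if }t=0<\theta,\\ [-h_3,0]&\text{if }t=1.\end{cases}$$

Take $Y_j=\{g_j\}$ for $j>3$, and

$$\begin{aligned}Y_1&=g_1+\textstyle\bigcup_q[\ell_q,\ell_q+1],\\ Y_2&=g_2+\{\ell_p+\delta_r:\ p\text{ a node of }C_r\},\\ Y_3&=g_3+\textstyle\bigcup_{r}\bigcup_{pq\in C_r}\big(Z(t(r,pq))-\ell_p-\ell_q-\delta_r\big).\end{aligned}$$

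All offsets are $O(Dw^4d)$, so the pieces fit in the ranges when $\Gamma$ is large enough. For each variable, the pieces are placed at distinct multiples of $D$ from $g_j$. Since $D\ge4h_j$, the sets $Y_j$ are separated. Let $F_0$ be the face given by Lemma 1(b).

*The face.* A point generating $F_0$ has

$$y_1=g_1+\ell_q+\xi,\qquad y_2=g_2+\ell_p+\delta_r,\qquad y_3=g_3-\ell_{p'}-\ell_{q'}-\delta_{r'}+\zeta,$$

where $\xi\in[0,1]$, $\zeta\in Z(t)$, and $t=t(r',p'q')$. Since $|\xi+\zeta-\theta|\le h_3+1<D$, the equation $\sum_jy_j=b$ splits into (6) and $\xi+\zeta=\theta$.

In the three cases defining $Z(t)$, let $\eta$ be $0$, $\theta-\zeta$, and $1-\theta+\zeta$, respectively. At our point these equal $0$, $\xi$, and $1-\xi$. Thus $\eta\ge0$, with equality exactly when $\xi=t$.

By Lemma 1(b), $E+\eta$ is an affine function on $F_0$. It is nonnegative, so its zero set is a face $F$. By the claim, a generating point lies in $F$ exactly when $r'=r$, $\{p',q'\}=\{p,q\}$, and $\xi=t$. Each incidence gives one such point, because $\theta-t\in Z(t)$. These points are vertices by Lemma 1(a).

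The affine functions on them are (4). Indeed, $y_1$ contributes $\gamma_q+\beta_qt$, $y_2$ contributes $\varphi(r,p)$, and $y_3$ contributes $\psi(r,pq)$. So Lemma 3 applies.

Finally, for $0<\theta<1$, the pair $(\xi,\zeta)$ is $(\theta,0)$, $(0,\theta)$, or $(1,\theta-1)$. Its label does not depend on $\theta$. □

Define the *size* of an integer polynomial $\pi(\theta)=\sum_{i=0}^k\pi_i\theta^i$ to be $\sum_{i=0}^k\big(1+\lceil\log_2(|\pi_i|+1)\rceil\big)$.

**Lemma 5** *For each integer polynomial $\pi$ of size $s$, there is a matrix in the symbols $0,\pm1,\pm\theta$ with $4s+4$ columns, $4s+5$ rows, and width at most 8, with the following property. If $L$ is its column space and $I$ consists of its last two rows, then $L[I]$ is spanned by $(1,\pi(\theta))$.*

**Proof** Apply Horner's rule with four registers $(u,v,v',z)$, starting from $v=v'=z=0$. Process the coefficients from the highest degree down. For each binary digit $\varepsilon$ of $|\pi_i|$, starting with the leading one, replace both $v$ and $v'$ by $v+v'+\varepsilon u$. Then, in one more step, replace $z$ by $\theta z\pm v$ according to the sign of $\pi_i$, and reset $v$ and $v'$ to zero. After $s$ steps, $z=\pi(\theta)u$.

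Use a block of four columns for each state. Three rows express the initial conditions, four rows express each step, and the last two rows read off the final $u$ and $z$. Take $J_r$ to be the one or two blocks involved in row $r$. □

Our main result concerns the uniform refinement of one fixed inequality.

**Theorem 4** *Fix an inequality $\sum_j\alpha_jx_j\le b_0$ on the box $\prod_j[0,u_j]$, where $n\ge3$, the $\alpha_j\ne0$ and $u_j>0$ are rational, and the hyperplane meets the interior of the box. Let $P_T$ be its PLO knapsack polytope with $T$ equal segments per variable.*

*(a) If $Q$ is a polytope over $\mathbb Q(b_0)$, then for all sufficiently large $T$, the face lattice of $Q$ is isomorphic to an interval in that of $P_T$. Conversely, every such interval is the face lattice of a polytope over $\mathbb Q(b_0)$.*

*(b) If $b_0$ is algebraic, then for all sufficiently large $T$, the polytope $P_T$ is combinatorially equivalent to a polytope over a field $\mathbb F$ if and only if $b_0\in\mathbb F$.* □

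**Example 3** Consider $x_1+x_2+x_3\le\sqrt2$ on $[0,1]^3$, with breakpoints $0,1/T,\dots,1$. For all large $T$, no polytope with rational vertices has the face lattice of $P_T$. In particular, every rational rounding of $\sqrt2$ changes the lattice, however accurate it is. □

**Proof of Theorem 4** Complementing variables changes $b_0$ by a rational number. So we may assume that all $\alpha_j$ are positive, and then $b_0>0$. Let $\alpha_1u_1$ be the smallest of the $\alpha_ju_j$. Multiplying the inequality by $T/(\alpha_1u_1)$ gives the setting of Theorem 3. Here $h$ is fixed, $b=Tb_0/(\alpha_1u_1)$, and $\Delta$ is a fixed positive multiple of $T$.

*Claim.* Let $L_0\subseteq\mathbb R^I$ be a nonzero subspace over $\mathbb Q(b_0)$. For all large $T$, some face of $P_T$ encodes a subspace $L$ with $L[I]=L_0$.

Write $L_0$ as the column space of a fixed matrix whose entries are integer polynomials in $b_0$. Substitute $b_0=\alpha_1u_1(\lfloor b\rfloor+\theta)/T$, and multiply the matrix by a common denominator. We obtain a matrix $B$ with the same column space. Its entries are integer polynomials in $\theta$ of bounded degree, with coefficients bounded by $T^{O(1)}$. Each therefore has size $O(\log T)$.

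Introduce an unknown $\omega_k$ for each column of $B$. The equations in the proof of Lemma 5, with input $\omega_k$, express $z_{ik}=B_{ik}\omega_k$. Let $M$ have all these equations as rows, together with a row $\sum_kz_{ik}$ for each $i\in I$. Its column space $L$ satisfies $L[I]=L_0$.

The matrix $M$ has $O(\log T)$ rows and columns. So $\Gamma w^4d=O(\log^5T)$, which is at most $\Delta$ for large $T$. Theorem 3 proves the claim.

(a) Take $L_0$ to be the space of affine functions on the vertices of $Q$, and apply Lemma 2(b). For the converse, $P_T$ is over $\mathbb Q(b_0)$. Every interval is obtained by taking faces and vertex figures, which can be done over the same field.

(b) Sufficiency holds because $P_T$ is over $\mathbb Q(b_0)$. For necessity, write an integer minimal polynomial of $b_0$ as $\pi_+-\pi_-$, where both parts have nonnegative coefficients. Choose positive integers $i,i',k$ such that $b_0$ is its only root in $(i/k,i'/k)$.

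Let $\Sigma$ contain all intermediate values in computations of $\pi_+(b_0)$, $\pi_-(b_0)$, $kb_0$, $i$, and $i'$ from $1$ and $b_0$ by sums and products. Include also the positive numbers $kb_0-i$ and $i'-kb_0$. Let $\Pi$ contain all pairs whose sum is in $\Sigma$, and apply the claim to $L_0=L_\Sigma$.

Suppose that $P_T$ is equivalent to a polytope over $\mathbb F$. Lemma 2(c) gives $L'$ over $\mathbb F$ with $\operatorname{sign}(L')=\operatorname{sign}(L)$. Then $L'[I]$ is over $\mathbb F$ and has the sign vectors of $L_\Sigma$. The map $\chi$ of Lemma 4 satisfies $\pi_+(\chi(b_0))=\pi_-(\chi(b_0))$. Since it is positive, it also satisfies $i<k\chi(b_0)<i'$. Hence $b_0=\chi(b_0)\in\mathbb F$. □

We next measure how finely the faces depend on the right-hand side. Let $U_T(\theta)$ be the polytope of $x_1+x_2+x_3\le T+\theta$ with breakpoints $0,\dots,T$. Its pattern is the same for all $\theta\in(0,1)$.

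**Theorem 5** *There is a constant $c>0$ such that the following hold for all $T$ and all $\theta,\theta'\in(0,1)$.*

*(a) If $U_T(\theta)$ and $U_T(\theta')$ have the same faces, then every integer polynomial of size at most $cT$ has the same sign at $\theta$ and $\theta'$.*

*(b) They have the same faces if the signs agree for every integer polynomial of degree at most $3T+1$ whose coefficients have absolute values summing to at most $6^{3T+1}$.*

**Proof** (a) Here $\Delta\ge T$. For $c=1/(8^5\Gamma)$, Theorem 3 applies to the matrix of Lemma 5, and gives faces with the same labels for $\theta$ and $\theta'$. By Lemma 2(a), the two encoded spaces have the same sign vectors. So do the lines spanned by $(1,\pi(\theta))$ and $(1,\pi(\theta'))$.

(b) The polytope has dimension $3T$. Its faces are determined by the signs of the maximal minors of the matrix with columns $(1,v)$, where $v$ runs over the vertices. A column has at most three entries $1$, one entry $\theta$, and one entry $1-\theta$, and its other entries are zero. The absolute values of the coefficients in a column thus sum to at most 6. Expanding the determinant shows that every minor is a polynomial of the stated kind. □

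**Corollary 2** *As $T\to\infty$, the following hold for $U_T(\theta)$, $0<\theta<1$.*

*(a) The longest interval of $\theta$ on which the faces do not change has length $2^{-\Theta(T)}$.*

*(b) The number of different labeled face lattices is at least $2^{\Omega(T)}$ and at most $2^{O(T\log T)}$.*

*(c) Suppose that one finite system of linear inequalities, whose coefficients and right-hand sides are polynomials in $\theta$, describes $U_T(\theta)$ on some open interval. Then one of these polynomials has degree $\Omega(T)$.*

**Proof** The polynomials $2^k\theta-i$, $0<i<2^k$, have size $O(k)$. By Theorem 5(a), for some $k=\Omega(T)$ the faces determine the position of $\theta$ relative to every $i/2^k$. This gives the upper bound in (a) and the lower bound in (b).

A nonzero polynomial as in Theorem 5(b) has no root in $(0,6^{-3T-1})$, because its lowest term dominates there. This completes (a). There are $O(T^3)$ vertices and hence $2^{O(T\log T)}$ maximal minors. Each nonzero minor has at most $3T+1$ roots, which completes (b).

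For (c), apply Lemma 5 and Theorem 3 to $\pi=\theta^k$ with $k=\Omega(T)$, obtaining a face $F$. By Lemma 2(a), $F$ has a face $G$ that omits only the vertices $v_r^+$ of the last two rows. Every affine function vanishing on $G$ takes values proportional to $(1,\theta^k)$ at these two vertices.

For each $\theta$ in the interval, some inequality of the system is tight on $G$ but not on $F$. One inequality does this for infinitely many $\theta$. Its slacks at the two vertices are then polynomials $s_1\not\equiv0$ and $s_2=\theta^ks_1$. The vertices are affine in $\theta$, so this inequality has degree at least $k-1$. □

## 6 Semi-Continuous Variables

As in [16], a semi-continuous variable has one forbidden open segment. Let $P_{SC}\subseteq P$ be the convex hull of the points $\lambda(y)$ that remain feasible when some or all variables are semi-continuous. For $T=1$, a semi-continuous variable takes two values, and $P_{SC}$ is a mixed 0-1 knapsack polytope with bounded continuous variables [15].

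**Theorem 6** *(a) Theorem 4 holds for $P_{SC}$, with thresholds on $T$ that do not depend on the forbidden segments.*

*(b) The conclusions of Theorem 2(b) and Corollary 1 hold for $P_{SC}$ with $T=1$, when a suitable subset of the variables is semi-continuous.*

**Proof** (a) In the proof of Theorem 4, only $Y_1$ and $Y_3$ contain segments. They lie within distance $R=O(\log^5T)$ of $g_1$ and $g_3$, where we take $R$ to be a multiple of $D$. For large $T$, the construction also works with $(g_1+3iR,\ g_3-3iR)$ in place of $(g_1,g_3)$, for each $i\in\{0,1,2\}$.

The forbidden segment of $y_1$ is a piece for at most one $i$, and the same holds for $y_3$. For a remaining $i$ we have $F\subseteq P_{SC}\subseteq P$, so $F$ is a face of $P_{SC}$. Also, $P_{SC}$ is over $\mathbb Q(b_0)$. The rest of the proof is unchanged.

(b) In the proof of Theorem 2(b), each variable is restricted either to two values or to $[0,1]$. Thus $F_0$ is affinely isomorphic to the face $\sum_jy_j=b$ of a polytope $P_{SC}$ with $T=1$. □

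## 7 Further Research

The constants in Section 5 are large, and we have not tried to reduce them. It would be useful to know the smallest $T$ for which the faces of $U_T(\theta)$ change within $(0,1)$, and the smallest $T$ for which Example 3 is nonrational. Corollary 2(b) also leaves a factor $\log T$ in the exponent.

For $n\le2$, the data with given faces form a convex set. For $n=3$, we do not know whether such sets can have arbitrary homotopy type, as in Mnëv's theorem [13]. Our construction controls one face, and this question requires control of all of them.

Finally, our results concern exact descriptions. For fixed $n$, the polytope has polynomially many vertices, so optimization and separation remain polynomial. Corollary 2(c) suggests asking how closely $P$ can be approximated by inequalities of bounded degree in the data, beginning with the lifted convexity and cover inequalities of [16].
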